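# The Lasserre System applied to Graph Coloring: Borsuk Graphs that Fool Strong SDPs and Superconstant Hardness for 3-Colorable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many colors are needed for graphs that are, or appear to be, 3-colorable. We construct $n$-vertex graphs of chromatic number $\Omega(\log n/(\log t+\log\log n))$ for which the level-$t$ Lasserre relaxation of 3-colorability is feasible. The integrality gap is therefore nearly logarithmic after polylogarithmically many levels. The chromatic number is forced by an obstruction of Borsuk-Ulam type that the relaxation cannot detect.

We also prove that, unless NP has quasi-polynomial time algorithms, no polynomial time algorithm colors all large 3-colorable graphs with $2^{c\sqrt{\log\log n}}$ colors, for some constant $c>0$. The reduction starts from ordinary Label Cover, and its analysis rests on Lebesgue's covering theorem. Both results remain true when 3-colorability is strengthened to having a homomorphism to any fixed odd cycle.

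## 1 Introduction

A $k$-coloring of a graph gives each vertex one of $k$ colors so that adjacent vertices get different colors. In approximate graph coloring we are promised that three colors suffice, and we must use as few as we can. The best polynomial time algorithms use polynomially many colors [KMS98, BHL26], currently $O(n^{4/23})$ [Ana26]. Until recently NP-hardness was known only for five colors [BBKO21]. It is now known for every constant number of colors [Ope26a]; see also [FMW26, GS20]. The next question is how the difficulty grows with $n$.

The same question arises for Lift-and-Project systems. The recent algorithms round a constant level of the Lasserre system, so an integrality gap for that system limits them unconditionally. The classical gap instances are subgraphs of Borsuk graphs, in which nearly antipodal points of a sphere are adjacent. Benabbas, Georgiou and Magen [BGM10] showed that such graphs fool the Sherali-Adams system for VERTEX COVER, because a few points of a high dimensional sphere always lie on a low dimensional one. They suggested that a similar construction might fool the Lasserre system. For the standard 3-coloring instance this fails: degree 4 already certifies that the Frankl-Rödl graph has unbounded chromatic number [KOTZ16].

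We show that a different Borsuk-type construction does fool the Lasserre system. Our graphs are high dimensional, yet the relaxation behaves as if they mapped to the Borsuk graph of the *circle*. In both theorems below, taking $C$ to be a triangle gives the statement for 3-coloring.

**Theorem 1.1.** *Fix an odd cycle $C$. For all $k,t\ge2$ there is a graph with $(kt)^{O(k)}$ vertices and chromatic number greater than $k$, for which the level-$t$ Lasserre relaxation of homomorphism to $C$ is feasible.*

In terms of the number $n$ of vertices, the chromatic number is $\Omega(\log n/(\log t+\log\log n))$. These instances come from linear equations, so they give no computational hardness. A second topological argument does.

**Theorem 1.2.** *Fix an odd cycle $C$. There is a deterministic reduction that takes an integer $k\ge2$ and a 3SAT formula of size $N$, runs in time $N^{2^{O(\log^2k)}}$, and outputs a graph $G$ such that:*

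*(a) if the formula is satisfiable, then $G$ has a homomorphism to $C$;*

*(b) otherwise, $G$ is not $k$-colorable.*

**Corollary 1.3.** *For every odd cycle $C$ there is $c>0$ with the following property. Unless $\mathbf{NP}\subseteq\mathbf{DTIME}(2^{\mathrm{polylog}\,N})$, no polynomial time algorithm colors, for all large $n$, every $n$-vertex graph that maps to $C$ with $2^{c\sqrt{\log\log n}}$ colors.*

This number of colors exceeds every power of $\log\log n$. It is smaller than every power of $\log n$, and both of our bounds remain far below what the algorithms use. They concern the chromatic number only, and say nothing about the largest independent set.

**Outline of the method:** In both constructions a vertex turns any solution of an underlying constraint system into a point of the circle, which we call its phase. Two vertices are adjacent when local constraints force their phases to be nearly antipodal. A dishonest coloring must switch between inconsistent local solutions. One switch costs only a few extra colors, so we arrange for many switches to be needed at the same point.

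For Theorem 1.1, an unsatisfiable system of equations modulo a prime defines a nontrivial circle bundle. Adding the phases of $L$ copies gives a bundle whose Euler class has nonzero $L$-th power. A $k$-coloring would give $O(k)$ sections of powers of this bundle with no common zero, which is impossible when $L$ is large.

For Theorem 1.2, we take $L$ edges of a Label Cover instance. In each one we fade continuously from one endpoint to the other, which gives an $L$-dimensional cube of parameters. At every point of the cube, a $k$-coloring singles out a nonempty list of $k^{O(1)}$ labels. If $L$ is at least the list size, Lebesgue's theorem yields a label that appears on two opposite facets. On each facet only one endpoint of the corresponding edge is visible, so the label gives a strategy for the two provers. We encode labels by low degree polynomials to keep the graph small.

**Comparison to other works:** The theorem of [Ope26a] is stated for a fixed number of colors. In that range it has a stronger conclusion than ours, since it also bounds independent sets. We know of no earlier explicit growth rate for 3-colorable graphs under a standard assumption. Dinur and Shinkar [DS10], refining [DMR09], obtain $(\log n)^c$ colors for 4-colorable graphs, assuming a quantitative variant of the Unique Games Conjecture. For constant $k$, Theorem 1.2 gives NP-hardness for every odd cycle, as conjectured in [BG21]; we claim no priority for that case. The earlier Lasserre gaps for coloring in [Tul09, KM21] concern relaxations with many colors.

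Topological bounds on the chromatic number begin with Lovász [Lov78], and were used for hardness of promise problems in [KOWZ23]. The low degree long code is due to [BGH+15, DG15], and powers of random polynomials appear as noise in [GHHSV17, DHSV15]. Lemma 6.2 is a relative of the influence theorems in [DS10, DHSV15]. We prove it by the method of [KKL88], applied to a distance function. The gradient of a distance function is also used for VERTEX COVER in [Ope26b].

## 2 Preliminaries

We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|a\|$ for the distance from $a$ to the nearest integer.

**Definition 2.1.** (*Borsuk graph of the circle*) The graph $B_\delta$ has vertex set $\mathbb T$, and $a,b$ are adjacent when $\|a-b-1/2\|\le\delta$.

This is the graph $B^2_{\sin^2\pi\delta}$ of [BGM10]. Let $C$ have length $2j+1$, and fix $\delta=1/(4j+2)$ for the rest of the paper. The map $a\mapsto\lfloor(2j+1)a\rfloor$ sends adjacent points to residues that differ by $\pm j$ modulo $2j+1$. It is therefore a homomorphism from $B_\delta$ to $C$, and it suffices to produce maps to $B_\delta$. All implicit constants may depend on $\delta$.

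We use basic properties of the Euler class [MS74], and the following three theorems.

**Theorem 2.2.** (Lebesgue; see [HW41]) *If finitely many open sets cover an $L$-dimensional cube and no point lies in more than $L$ of them, then one of the sets meets two opposite facets.*

**Theorem 2.3.** (Hypercontractivity; see [OD14, Chapter 10]) *Let $R$ be a real function of independent uniform variables in $\mathbb F_q$. If $R$ is a sum of functions of at most $D$ variables each, then $\|R\|_4^4\le(9q)^D\|R\|_2^4$.*

A Label Cover instance has disjoint sets of questions $\mathcal U,\mathcal V$ and a list $\mathcal E$ of edges $e=(u,v)$, each with a map $\pi_e$ between labels. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The value is the largest fraction of edges that one labeling satisfies.

**Theorem 2.4.** ([AS98, ALMSS98, Raz98]) *There is $c_0>0$ such that, for every fixed prime $q\ge7$ and every $m$, a 3SAT formula of size $N$ reduces in time $N^{O(m)}$ to a Label Cover instance with labels in $\mathbb F_q^m$. The value is $1$ if the formula is satisfiable and at most $2^{-c_0m}$ otherwise. Every $\pi_e$ is a polynomial map of degree at most $q-1$.*

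This is the $m$-fold repetition of the clause-variable game. We name the satisfying assignments of a clause by elements of $\mathbb F_q$, with repetitions. Each $\pi_e$ then acts coordinate by coordinate, which gives the degree bound.

Let $\mathcal P(d)$ be the space of functions $\mathbb F_q^h\to\mathbb F_q$ of degree at most $d$.

**Fact 2.5.** *A random linear map $A:\mathbb F_q^h\to\mathbb F_q^s$ fails to be injective on a nonempty set $X$ with probability less than $|X|^2q^{-s}$. If $|X|^2\le q^s$, then every function $X\to\mathbb F_q$ extends to a member of $\mathcal P((q-1)s)$.*

*Proof.* Two distinct points collide with probability $q^{-s}$. Every function of $Ax$ has degree at most $(q-1)s$. □

## 3 The Lasserre Relaxation for Coloring

Consider a constraint system over a finite alphabet. A function of the assignment is *$t$-local* if it depends on at most $t$ variables. A *level-$t$ Lasserre solution* is a linear functional $\tilde{\mathbb E}$ on the span of the $2t$-local functions such that:

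1. $\tilde{\mathbb E}[1]=1$;
2. $\tilde{\mathbb E}[f^2]\ge0$ whenever $f$ is a sum of real $t$-local functions;
3. $\tilde{\mathbb E}[f\cdot\mathbf 1\{\text{constraint }K\text{ fails}\}]=0$ whenever $f$ and $K$ together involve at most $2t$ variables.

On any $t$ variables, $\tilde{\mathbb E}$ is a true probability distribution, supported on assignments that satisfy the constraints among those variables. These local distributions are consistent with each other. For homomorphism from $G$ to $C$, the variables are the vertices of $G$, the alphabet is $V(C)$, and each edge is a constraint.

Our solutions are derived from the following system. Take a connected 3-regular graph $\Gamma$ on $n_0$ vertices with edge expansion at least a fixed $\eta>0$. Orient it, and let $A_\Gamma$ be its signed vertex-edge incidence matrix. Let $b$ be the indicator vector of one vertex. For a prime $p$, consider

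$$A_\Gamma z=b\pmod p. \tag{1}$$

The rows of $A_\Gamma$ sum to zero, so (1) has no solution.

**Lemma 3.1.** *For every prime $p$, system (1) has a Lasserre solution of level $\lfloor\eta n_0/20\rfloor$.*

The argument is that of Grigoriev and Schoenebeck [Gri01, Sch08]. We give it in the Appendix because we need the level to be independent of $p$.

## 4 Local Maps to the Circle for Twisted Borsuk Graphs

Fix $k,t\ge2$. Put $R=\lceil4/\delta^2\rceil$ and $L=kR$, and choose a prime $p$ with $L<p\le2L$. Choose $n_0=O(Lt)$ so that Lemma 3.1 gives a solution of level $6Lt$.

**Integer equations.** Represent each edge variable by an integer in $\{0,\dots,p-1\}$. For each vertex $v$ of $\Gamma$, add the carry $z_v=\lfloor((A_\Gamma z)_v-b_v)/p\rfloor$. It depends only on the three edge variables at $v$. All variables have absolute value at most $p$. If equation $v$ holds modulo $p$, then $(A_\Gamma z)_v-pz_v=b_v$. Listing the carry $p$ times, we write this as

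$$\sum_{i=1}^{\ell}\epsilon_iz_{a_i}=b_v,\qquad \ell=p+3,\quad\epsilon_i=\pm1. \tag{2}$$

Let $S_z:[0,\ell]\to\mathbb R$ interpolate the partial sums of (2) linearly. On the rectangle $D_v=[0,1]\times[0,\ell]$ define

$$\theta_z(r,s)=rS_z(s)+(1-r)\,b_vs/\ell.$$

This function is $2p\ell$-Lipschitz for the $\ell_1$ distance.

**The bundle.** Start with a wedge of circles, one for each integer variable. Attach every $D_v$ as a disk by three identifications:

* $(r,0)$ is identified with $(r,\ell)$;
* $(1,i-1+u)$ is identified with the point $\epsilon_iu$ of circle $a_i$, for $0\le u\le1$;
* $(0,s)$ is identified with $(0,0)$.

Call the resulting 2-complex $X$. To build a circle bundle $E\to X$, multiply every piece by $\mathbb T$. The first two identifications leave the $\mathbb T$ coordinate unchanged. The third identifies $((0,s),\phi)$ with $((0,0),\phi+b_vs/\ell)$.

The section $\phi=0$ over the wedge extends to each punctured disk, and winds $b_v$ times around the fiber at its center. Hence the Euler class $c$ of $E$ is represented, up to sign, by the cellular cochain $b$. The cellular coboundary map is the coefficient matrix of (2). Since (1) has no solution,

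$$c\ne0\quad\text{in }H^2(X;\mathbb F_p). \tag{3}$$

Let $E_L\to X^L$ be the quotient of $E^L$ by the rotations of the $L$ fibers whose angles sum to zero. It is a circle bundle with Euler class $c_1+\dots+c_L$, where $c_j$ is pulled back from the $j$-th factor. We write $a+\phi$ for the rotation of $a\in E_L$ by $\phi$.

A *chart* is a product $D_{v_1}\times\dots\times D_{v_L}\times\mathbb T$ with its natural map to $E_L$. We give it the metric $2p\ell\sum_j|x_j-x_j'|_1+\|\phi-\phi'\|$. The *phase* of a chart point is

$$F_z(x_1,\dots,x_L,\phi)=\phi+\sum_j\theta_z(x_j)\in\mathbb T.$$

**Fact 4.1.** *On each chart, $F_z$ is 1-Lipschitz and depends on at most $3L$ edge variables. If two chart points have the same image in $E_L$ and $z$ satisfies the equations of both charts, then the two points have the same phase.*

*Proof.* Only the last claim needs checking, and it suffices to treat one factor. At the point $u$ of circle $a$, the value of $\theta_z$ modulo 1 is $uz_a$ in every rectangle. If (2) holds, then $\theta_z(r,\ell)=b_v$ and $\theta_z(r,0)=0$, which agree modulo 1. Finally $\theta_z(0,s)=b_vs/\ell$, which matches the third identification. □

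**The graph.** A *chain* is a finite sequence of chart points. Each step either stays in one chart, at a cost equal to the distance moved, or passes at no cost to a point with the same image in $E_L$. Let $\operatorname{dist}$ be the infimum cost of a chain between two points. It is a pseudometric on $E_L$, invariant under rotations, and bounded on each chart by the chart metric.

The vertex set of $G$ is the disjoint union of a $\delta/4$-net from each chart. Vertices $a,a'$ are adjacent if $\operatorname{dist}(a,a'+1/2)<\delta$. There are $n_0^L$ charts, and each has a net of size $L^{O(L)}$. So $G$ has $(kt)^{O(k)}$ vertices.

**Lemma 4.2.** *The graph $G$ has no loops, and homomorphism from $G$ to $C$ has a level-$t$ Lasserre solution.*

*Proof.* Consider a chain from $a$ to $a'$. We claim that $\|F_z(a)-F_z(a')\|$ is at most its cost, with probability one under the local distributions of Lemma 3.1. This follows from Fact 4.1 by induction on the number of steps. Each induction step involves at most three charts, hence at most $9L\le6Lt$ variables.

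It follows that the phases of adjacent vertices are adjacent in $B_\delta$ with probability one. In particular there are no loops. Send each vertex $a$ to the image of $F_z(a)$ in $C$. Under this substitution, a function of $i$ vertices becomes a $3Li$-local function of $z$. Conditions 1 and 2 are therefore inherited. Condition 3 holds because any $2t$ vertices involve at most $6Lt$ variables, on which we have a true distribution. □

## 5 The Level-$t$ Lasserre Integrality Gap

*Proof.* (of Theorem 1.1) By Lemma 4.2, it remains to rule out a $k$-coloring of $G$. Suppose that $V_1,\dots,V_k$ are its color classes, and define on $E_L$

$$g_i(a)=\max\{0,\ \delta/2-\operatorname{dist}(a,V_i)\}.$$

These functions are continuous, and 1-Lipschitz along every fiber. Since $V_i$ is independent, $g_i(a)$ and $g_i(a+1/2)$ are never both positive. Since the vertices form a net, every $a$ has a color $i$ with $g_i(a)\ge\delta/4$.

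Let $f_{i,r}(a)=\int_0^1g_i(a+\phi)e^{-2\pi\sqrt{-1}\,r\phi}\,d\phi$. Suppose that $f_{i,r}(a)=0$ for all $i$ and all $1\le r\le R$. The Lipschitz bound gives $\sum_r(2\pi r)^2|f_{i,r}(a)|^2\le1$. For the color with $g_i(a)\ge\delta/4$, Cauchy-Schwarz then gives

$$\frac\delta4\le g_i(a)-g_i(a+1/2)\le2\sum_{|r|>R}|f_{i,r}(a)|\le\frac1\pi\sqrt{\frac2R}<\frac\delta4 .$$

This is impossible. So the $kR=L$ functions $f_{i,r}$ with $1\le r\le R$ have no common zero.

Rotating $a$ by $\phi$ multiplies $f_{i,r}(a)$ by $e^{2\pi\sqrt{-1}\,r\phi}$. Thus $f_{i,r}$ is a section of a complex line bundle on $X^L$ with Euler class $\pm r(c_1+\dots+c_L)$. The direct sum of these $L$ bundles has a nowhere vanishing section, so its Euler class is zero. We have $c_j^2=0$ because $X$ is 2-dimensional. Therefore

$$0=(R!)^k(c_1+\dots+c_L)^L=(R!)^k\,L!\;c_1c_2\cdots c_L .$$

The integer factor is invertible modulo $p$, since $p>L\ge R$. The product $c_1\cdots c_L$ is nonzero modulo $p$ by (3) and the Künneth formula. This is a contradiction. □

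## 6 Preparatory Lemmata for the Hardness Reduction

From here on, notation is independent of Sections 3 to 5. Fix a prime $q\ge4/\delta$ and let $\omega=e^{2\pi\sqrt{-1}/q}$. Fix $\rho$ with $\cos(\pi/q)\le\rho<1$ such that $|\mathbb E\,\omega^{\psi}|\le\rho$ for every nonconstant $\psi:\mathbb F_q^2\to\mathbb F_q$.

Given $k$, let $D$ be the least integer with $\rho^{2D}\le k^{-4}/16$, and put

$$\tau=\frac{k^{-8}}{32Dq^4(9q)^D}.$$

Then $D=O(\log k)$ and $\tau=k^{-O(1)}$. In this section $h$ is arbitrary, and $w,s$ are any integers with

$$w\ge D/\tau,\qquad q^{s-1}\ge16k^4w^2. \tag{4}$$

We use four degrees:

$$d=(q-1)s,\qquad r=(q-1)d,\qquad d_1=r+d,\qquad d_2=(q-1)d_1 .$$

The characters of a space of polynomials are the maps $P\mapsto\omega^{\xi(P)}$, where $\xi$ is a linear functional. We index Fourier coefficients by $\xi$.

Our noise is $f^{q-1}$, where $f$ is uniform in $\mathcal P(d_1)$. It lies in $\mathcal P(d_2)$ and takes only the values 0 and 1. For a functional $\xi$ on $\mathcal P(d_2)$, let $\lambda(\xi)=\mathbb E_f\,\omega^{\xi(f^{q-1})}$. Call $\xi$ *sparse* if its restriction to $\mathcal P(r)$ is a linear combination of evaluations at no more than $w$ points. For each sparse $\xi$, fix such a set of points $X(\xi)$.

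**Lemma 6.1.** *If $\xi$ is not sparse, then $|\lambda(\xi)|\le\rho^w$.*

Now let $\Theta=\mathcal P(d)$. The *weight* of a functional $\chi$ on $\Theta$ is the least number of point evaluations needed to express it. By Fact 2.5 and (4), evaluations at any $4w$ distinct points are linearly independent. So a functional has at most one expression with at most $w$ points, and we then call its set of points $\operatorname{supp}\chi$. For $u:\Theta\to[0,1]$ and $y\in\mathbb F_q^h$, put

$$\operatorname{Inf}_y(u)=\sum_{\operatorname{wt}\chi\le D,\ y\in\operatorname{supp}\chi}|\hat u(\chi)|^2,\qquad \operatorname{Tail}(u)=\sum_{\operatorname{wt}\chi>w}|\hat u(\chi)|^2 .$$

Both quantities are convex and continuous in $u$, and $\sum_y\operatorname{Inf}_y(u)\le D\,\mathbb Eu^2$.

Call $u$ *separated* if no $\theta,\theta'$ in its support satisfy

$$\left\|\frac{\theta(y)-\theta'(y)}q-\frac12\right\|\le\frac3{2q}\quad\text{for all }y. \tag{5}$$

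**Lemma 6.2.** *If $u$ is separated, $\mathbb Eu\ge1/k$ and $\operatorname{Tail}(u)\le k^{-4}/16$, then $\operatorname{Inf}_y(u)>\tau$ for some $y$.*

Both lemmata are proved in the Appendix.

## 7 A Reduction from Label Cover

**Parameters.** Put

$$L=\lceil D/\tau\rceil,\quad b=4q(L+1),\quad M=(L+1)b,\quad \mathcal G=\{0,\dots,M\}^L,\quad \kappa=\frac1{2kL|\mathcal G|^2}.$$

Let $w\ge L$ be the least integer with

$$\rho^{2w}\le\frac{\kappa\tau}{16k^4D}, \tag{6}$$

and let $s$ be the least integer satisfying (4). Let $m$ be the least integer with $2^{-c_0m}<\kappa\tau/(2Lw)$, and put $h=mL$. Then $L,b,w,m,h$ are all $k^{O(1)}$, and $d_2=O(\log k)$. Apply Theorem 2.4 with this $m$.

**Vertices.** A *query* is a tuple $Q\in(\mathcal U\cup\mathcal V)^L$. A label for $Q$ is a point of $\mathbb F_q^h$, viewed as $L$ blocks of length $m$. A *term* is a triple $(a,Q,P)$ with $a\in\{1/b,2/b,\dots,1\}$ and $P\in\mathcal P(d_2)$. A vertex of $G$ is a set of at most $L+1$ terms.

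**Edges.** Let $\mathbf e=(e_1,\dots,e_L)\in\mathcal E^L$, with $e_j=(u_j,v_j)$, and let $I\subseteq[L]$. We use three pieces of notation:

* $Q_I$ is the query with $u_j$ in the positions $j\in I$ and $v_j$ elsewhere;
* $\pi_I:\mathbb F_q^h\to\mathbb F_q^h$ applies $\pi_{e_j}$ to each block $j\notin I$ and fixes the others;
* $\pi^I$ applies $\pi_{e_j}$ to each block $j\in I$ and fixes the others.

Thus $\pi^I\circ\pi_I=\pi_\emptyset$. A vertex *lives on* $\mathbf e$ if each of its queries is some $Q_I$. Its *phase* on $\mathbf e$ is then the function

$$F(x)=\sum_{(a,Q_I,P)}a\,\frac{[P(\pi_Ix)]}q\in\mathbb T,\qquad x\in\mathbb F_q^h,$$

where $[\cdot]$ is the representative in $\{0,\dots,q-1\}$. Two vertices are adjacent if they live on a common $\mathbf e$ on which their phases satisfy $\|F(x)-F'(x)-1/2\|\le\delta$ for every $x$.

The dimension of $\mathcal P(d_2)$ is at most $(h+1)^{d_2}=2^{O(\log^2k)}$. So $G$ can be built by exhaustive enumeration in time $N^{2^{O(\log^2k)}}$.

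**Lemma 7.1.** *If the Label Cover instance has value 1, then $G$ maps to $B_\delta$.*

*Proof.* Let $\sigma$ satisfy every edge. Send a vertex to $\sum a[P(\sigma(Q))]/q$, summed over its terms. If the vertex lives on $\mathbf e$, this is its phase at $x=(\sigma(u_1),\dots,\sigma(u_L))$. Adjacent vertices therefore have adjacent images. □

## 8 Decoding a Coloring

Throughout this section we suppose that $G$ has a $k$-coloring.

**A cube of vertices.** For $g\in\mathcal G$ and $I\subseteq[L]$, let $n_I(g)$ count the integers $i\in\{1,\dots,M\}$ with $\{j:g_j\ge i\}=I$. Put $a_I(g)=\min\{1,n_I(g)/b\}$.

**Fact 8.1.**

*(a) At most $L+1$ of the $a_I(g)$ are nonzero, and at least one equals 1.*

*(b) If $g_j=0$, then $a_I(g)=0$ whenever $j\in I$. If $g_j=M$, then $a_I(g)=0$ whenever $j\notin I$.*

*(c) If $|g-g'|_\infty\le1$, then $\sum_I|a_I(g)-a_I(g')|\le1/q$.*

*Proof.* The level sets of $g$ form a chain, and the $n_I(g)$ sum to $(L+1)b$. This gives (a), and (b) is immediate. For (c), note that $n_I(g)$ is the positive part of $\min_{j\in I}g_j-\max_{j\notin I}g_j$, where an empty minimum is $M$ and an empty maximum is 0. So at most $2(L+1)$ of the $a_I$ change, each by at most $2/b$. □

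For each $g$ fix a set $I(g)$ with $a_{I(g)}(g)=1$. Now choose $\mathbf e\in\mathcal E^L$ uniformly, and independently choose a uniform $P_J\in\mathcal P(d_2)$ for every $J\subseteq[L]$.

Fix $g$ and write $I=I(g)$. For $P\in\mathcal P(d_2)$, consider the vertex

$$\{(1,Q_I,P)\}\ \cup\ \{(a_J(g),Q_J,P_J):J\ne I,\ a_J(g)>0\}.$$

Let $W_{g,c}(P)$ indicate that this vertex has color $c$. The function $W_{g,c}$ does not depend on $P_I$. For $\theta\in\Theta$ we have $\theta\circ\pi^I\in\mathcal P(r)$, so we may define

$$u_{g,c}(\theta)=\mathbb E_f\,W_{g,c}\big(P_I+\theta\circ\pi^I+f^{q-1}\big). \tag{7}$$

Extend this to $u_{z,c}$ for all $z\in[0,M]^L$ by multilinear interpolation in each unit cube. Then $\sum_cu_{z,c}=1$ for every $z$.

**Claim 8.2.** *Every $u_{z,c}$ is separated.*

*Proof.* The vertex evaluated in (7) has phase

$$\sum_Ja_J(g)\frac{[P_J(\pi_Jx)]}q+\frac{\theta(\pi_\emptyset x)}q+\frac{f^{q-1}(\pi_Ix)}q .$$

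Suppose that $\theta,\theta'$ lie in the support of $u_{z,c}$ and satisfy (5). They give two vertices of color $c$, at corners $g,g'$ of one unit cube. The first summands of their phases differ by at most $1/q$, by Fact 8.1(c). The last summands also differ by at most $1/q$. So the difference of the phases is everywhere within $7/(2q)\le\delta$ of $1/2$. The two vertices are adjacent, which is a contradiction. □

**Fourier coefficients.** For a functional $\xi$ on $\mathcal P(d_2)$, let $\bar\xi$ be the functional $\theta\mapsto\xi(\theta\circ\pi^I)$ on $\Theta$. Expanding (7) gives

$$\hat u_{g,c}(\chi)=\sum_{\bar\xi=\chi}\widehat W_{g,c}(\xi)\,\lambda(\xi)\,\omega^{\xi(P_I)} .$$

Averaging over $P_I$ alone, we obtain

$$\mathbb E_{P_I}|\hat u_{g,c}(\chi)|^2=\sum_{\bar\xi=\chi}|\widehat W_{g,c}(\xi)|^2|\lambda(\xi)|^2 . \tag{8}$$

If $\xi$ is sparse, then $\bar\xi$ has weight at most $w$ and $\operatorname{supp}\bar\xi\subseteq\pi^I(X(\xi))$. By Lemma 6.1, the other functionals contribute at most $\rho^{2w}$ to (8), summed over all $\chi$.

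**Lists.** Define

$$\Lambda(z)=\{y:\operatorname{Inf}_y(u_{z,c})>\tau\text{ for some }c\}.$$

Since $\sum_c\mathbb Eu_{z,c}^2\le1$, we always have $|\Lambda(z)|\le D/\tau\le L$.

**Lemma 8.3.** *With probability at least $1/2$, there are $j\in[L]$ and $g,g'\in\mathcal G$ with $g_j=0$, $g'_j=M$ and $\Lambda(g)\cap\Lambda(g')\ne\emptyset$.*

*Proof.* By (8), $\mathbb E\operatorname{Tail}(u_{g,c})\le\rho^{2w}$. By Markov's inequality, (6) and a union bound, with probability at least $1/2$ we have $\operatorname{Tail}(u_{g,c})\le k^{-4}/16$ for all $g\in\mathcal G$ and all $c$. Assume this holds. Convexity gives the same bound at every point $z$ of the cube.

At each $z$, some color has $\mathbb Eu_{z,c}\ge1/k$. By Claim 8.2 and Lemma 6.2, $\Lambda(z)$ is nonempty. The open sets $\{z:y\in\Lambda(z)\}$, one for each $y$, therefore cover the cube, and no point lies in more than $L$ of them. By Theorem 2.2, one of them meets two opposite facets.

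For $z$ on a facet, $u_{z,c}$ is a convex combination of functions $u_{g,c}$ with $g$ on the same facet. By convexity of $\operatorname{Inf}_y$, the two points may be taken in $\mathcal G$. □

*Proof.* (of Theorem 1.2) Part (a) is Lemma 7.1. For (b), we show that a $k$-coloring forces the value of the Label Cover instance to exceed $2^{-c_0m}$.

By Lemma 8.3 and averaging, there are fixed $j,g,g',c$ with $g_j=0$ and $g_j'=M$ for which the following holds. With probability at least $\kappa$, some $y\in\Lambda(g)$ has $\operatorname{Inf}_y(u_{g',c})>\tau$. Hence

$$\mathbb E\sum_{y\in\Lambda(g)}\operatorname{Inf}_y(u_{g',c})\ge\kappa\tau .$$

Put $I=I(g')$ and $W=W_{g',c}$. By Fact 8.1(b) we have $j\in I$, and moreover:

* the list $\Lambda(g)$ is determined by $v_j$, the edges $e_i$ with $i\ne j$, and the tables $P_J$ with $j\notin J$;
* the function $W$ is determined by $u_j$, the edges $e_i$ with $i\ne j$, and the tables $P_J$ with $J\ne I$.

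In particular, neither depends on $P_I$. We may thus average over $P_I$ using (8). The functionals that are not sparse contribute at most $D\rho^{2w}\le\kappa\tau/2$. Therefore

$$\mathbb E\sum_{\xi\text{ sparse}}|\widehat W(\xi)|^2\,\big|\Lambda(g)\cap\pi^I(X(\xi))\big|\ \ge\ \frac{\kappa\tau}2 . \tag{9}$$

This gives a strategy for the game on the edge $e_j$. The two provers share the other edges and all the tables as common randomness.

* The prover who receives $v_j$ chooses a uniform $y\in\Lambda(g)$ and answers its $j$-th block.
* The prover who receives $u_j$ chooses $\xi$ with probability $|\widehat W(\xi)|^2$. If $\xi$ is sparse, this prover chooses a uniform $x\in X(\xi)$ and answers its $j$-th block.

In all remaining cases they answer arbitrarily. They win whenever $\pi^I(x)=y$, because $j\in I$. By (9) this has probability at least $\kappa\tau/(2Lw)>2^{-c_0m}$. Fixing the randomness gives a labeling of at least this value, so the formula is satisfiable. □

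*Proof.* (of Corollary 1.3) Take $k=\lceil2^{\sqrt{\log\log N}}\rceil$. The reduction runs in time $2^{\mathrm{polylog}\,N}$, so its output has $n$ vertices with $\log\log n=O(\log\log N)$. For small enough $c$ we have $2^{c\sqrt{\log\log n}}\le k$. Run the supposed algorithm on $G$, and accept if it returns a proper coloring with at most $k$ colors. This decides 3SAT in quasi-polynomial time. □

The only superpolynomial factor in the exponent of the running time is the dimension of $\mathcal P(d_2)$. Theorem 1.1 suggests that this loss can be avoided, but we have not been able to prove the following.

**Conjecture 8.4.** *There is $c>0$ such that coloring 3-colorable graphs with $(\log n)^c$ colors is NP-hard under quasi-polynomial time reductions.*

# Appendix

## 9 A Lasserre Solution for the Linear System (proof of Lemma 3.1)

Let $t_0=\lfloor\eta n_0/20\rfloor$, let $\zeta$ be a primitive $p$-th root of unity, and write $\chi_\alpha(z)=\zeta^{\langle\alpha,z\rangle}$.

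Suppose that $\alpha=A_\Gamma^Ty$ has at most $2t_0$ nonzero entries. The vector $y$ is determined up to an additive constant. Apply expansion to all level sets of $y$ except a largest one. This shows that at most $4t_0/\eta\le n_0/5$ vertices lie outside the largest level set. Let $y_\alpha$ be the solution that vanishes on that set. It is the only solution that vanishes on more than half of the vertices.

Define $\tilde{\mathbb E}\chi_\alpha=\zeta^{\langle y_\alpha,b\rangle}$ for such $\alpha$, and $\tilde{\mathbb E}\chi_\alpha=0$ when $\alpha$ is not in the image of $A_\Gamma^T$. This functional is real on real functions, and $\tilde{\mathbb E}[1]=1$.

For positivity, group the vectors with at most $t_0$ nonzero entries into classes modulo the image of $A_\Gamma^T$. If $\alpha,\beta,\alpha_0$ lie in one class, then $y_{\alpha-\alpha_0}-y_{\beta-\alpha_0}$ vanishes on at least $3n_0/5$ vertices, so it equals $y_{\alpha-\beta}$. Thus the matrix $(\tilde{\mathbb E}\chi_\alpha\overline{\chi_\beta})$ is block diagonal, and each block is positive semidefinite of rank one.

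For the constraints, consider adding row $v$ of $A_\Gamma$ to $\alpha$, within the allowed support size. This preserves membership in the image, and changes $y_\alpha$ by the indicator vector of $v$. So it multiplies $\tilde{\mathbb E}\chi_\alpha$ by $\zeta^{b_v}$. Averaging over the multiples of the row gives condition 3. □

## 10 Functionals that Survive the Noise (proof of Lemma 6.1)

Let $K$ be a fiber of a linear map from $\mathbb F_q^h$ to a space of dimension at most $s$. Its indicator $\mathbf 1_K$ has degree at most $d$. Call $K$ *live* if $\xi(\mathbf 1_KP)\ne0$ for some $P\in\mathcal P(r)$.

**Case 1: every such map has at most $w$ live fibers.** We show that $\xi$ is sparse. Among the linear maps to $\mathbb F_q^{s-1}$, let $A$ have the most live fibers.

Fix a coordinate $i$, and consider the map $x\mapsto(Ax,x_i)$. By Fact 2.5, some linear map $\mathbb F_q^s\to\mathbb F_q^{s-1}$ is injective on the values whose fibers are live. Composing with it preserves the number of live fibers. So $(A,x_i)$ has no more live fibers than $A$.

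Each live fiber $K$ of $A$ contains at least one live fiber of $(A,x_i)$. It therefore contains exactly one, say $K\cap\{x_i=a_i\}$. It follows that

$$\xi(\mathbf 1_Kx_iP)=a_i\,\xi(\mathbf 1_KP)\qquad\text{for all }P\in\mathcal P(r).$$

Put $a_K=(a_1,\dots,a_h)$. Induction on monomials gives $\xi(\mathbf 1_KP)=\xi(\mathbf 1_K)P(a_K)$ for all $P\in\mathcal P(r)$. Summing over the at most $w$ live fibers of $A$ shows that $\xi$ is sparse.

**Case 2: some map has more than $w$ live fibers.** Choose $w$ of them, $K_1,\dots,K_w$, and $P_i\in\mathcal P(r)$ with $\xi(\mathbf 1_{K_i}P_i)\ne0$. Sample the uniform polynomial $f$ as

$$f=f_0+\sum_i\mathbf 1_{K_i}(\alpha_i+\beta_iP_i),$$

with $f_0\in\mathcal P(d_1)$ and $\alpha_i,\beta_i\in\mathbb F_q$ independent and uniform. The fibers are disjoint, so $\xi(f^{q-1})=\xi(f_0^{q-1})+\sum_i\psi_i(\alpha_i,\beta_i)$, where

$$\psi_i(\alpha,\beta)=\xi\Big(\mathbf 1_{K_i}\big((f_0+\alpha+\beta P_i)^{q-1}-f_0^{q-1}\big)\Big).$$

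For fixed $f_0$, this is a polynomial in $\alpha,\beta$ of degree at most $q-1$. Its coefficient of $\alpha^{q-2}\beta$ is $(q-1)\,\xi(\mathbf 1_{K_i}P_i)\ne0$. So each $\psi_i$ is a nonconstant function, and independence gives $|\lambda(\xi)|\le\rho^w$. □

## 11 An Influential Label (proof of Lemma 6.2)

Suppose that $\operatorname{Inf}_y(u)\le\tau$ for all $y$. Fix a linear map $A:\mathbb F_q^h\to\mathcal C:=\mathbb F_q^s$, which we later choose at random. Every table $\beta\in\mathbb F_q^{\mathcal C}$ gives a polynomial $\beta\circ A\in\Theta$.

**A function of small total influence.** For $\theta\in\Theta$, let $S_\theta=\{\beta:u(\theta+\beta\circ A)>0\}$, viewed inside the torus $(\mathbb R/q\mathbb Z)^{\mathcal C}$. Put

$$g_\theta(z)=\max\{0,\,1-\operatorname{dist}_\infty(z,\ S_\theta+[0,1]^{\mathcal C})\},\qquad H(\theta)=\int_{[0,1]^{\mathcal C}}g_\theta(z)\,dz,$$

with $g_\theta=0$ if $S_\theta$ is empty. Then $u\le H\le1$. If $H(\theta)>0$, then $S_\theta$ contains a table with entries in $\{-1,0,1\}$.

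For $i\in\mathcal C$, let $\Delta_iH(\theta)=H(\theta+\mathbf 1_{A^{-1}(i)})-H(\theta)$. Note that $H(\theta+\beta\circ A)$ is the integral of $g_\theta$ over $\beta+[0,1]^{\mathcal C}$. Averaging over $\theta$ and $\beta$ gives $\|\Delta_iH\|_1\le\mathbb E_{\theta,z}|\partial_ig_\theta(z)|$, with $z$ uniform in the torus. Each $g_\theta$ is 1-Lipschitz in the maximum norm, so its gradient has $\ell_1$ norm at most 1 almost everywhere. Hence

$$\sum_i\|\Delta_iH\|_1\le1 . \tag{10}$$

**Correlation with $u$.** Let $\Pi$ and $T$ average a function over the shifts $\theta\mapsto\theta+\beta\circ A$. For $\Pi$ the table $\beta$ is uniform. For $T$ its entries are independent and uniform in $\{(q-1)/2,(q+1)/2\}$.

Since $u$ is separated, $Tu$ vanishes wherever $H$ is positive. Also $\langle\Pi u,H\rangle\ge\langle\Pi u,u\rangle\ge(\mathbb Eu)^2$. With $B=\Pi-T$, we conclude that

$$\langle Bu,H\rangle\ge k^{-2}. \tag{11}$$

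For a functional $\chi$, write $\chi_i=\chi(\mathbf 1_{A^{-1}(i)})$. The operator $B$ is diagonal in the Fourier basis. Its eigenvalue at $\chi$ is zero if every $\chi_i$ is zero. Otherwise the eigenvalue has modulus at most $\rho^{\#\{i:\chi_i\ne0\}}$. Let $u_0$ be the part of $u$ of weight at most $D$.

**Large weights.** If $D<\operatorname{wt}\chi\le w$ and $A$ is injective on $\operatorname{supp}\chi$, then more than $D$ of the $\chi_i$ are nonzero. By Fact 2.5 and (4),

$$\mathbb E_A\|B(u-u_0)\|_2^2\le\operatorname{Tail}(u)+\rho^{2D}+w^2q^{-s}\le\tfrac3{16}k^{-4}.$$

Therefore $\mathbb E_A\langle B(u-u_0),H\rangle<k^{-2}/2$.

**Small weights.** Order $\mathcal C$. Assign each functional $\chi$ that occurs in $Bu_0$ to the first $i$ with $\chi_i\ne0$. The adjoint $\Delta_i^*$ multiplies the corresponding character by $\omega^{-\chi_i}-1$, which has modulus at least $1/q$. Dividing by this factor, we can write $Bu_0=\sum_i\Delta_i^*R_i$. Each $R_i$ is real, involves only weights at most $D$, and satisfies

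$$\|R_i\|_2^2\le q^2\sum_{y:\,Ay=i}\operatorname{Inf}_y(u).$$

By Hölder's inequality, the bound $|\Delta_iH|\le1$, and (10),

$$\langle Bu_0,H\rangle=\sum_i\langle R_i,\Delta_iH\rangle\le\sum_i\|R_i\|_4\|\Delta_iH\|_1^{3/4}\le\Big(\sum_i\|R_i\|_4^4\Big)^{1/4}.$$

The values of a uniform $\theta\in\Theta$ are $4D$-wise independent. So the second and fourth moments of $R_i$ are the same as under full independence, and Theorem 2.3 applies. Distinct points collide under $A$ with probability $q^{-s}\le\tau/D$. Hence

$$\mathbb E_A\sum_i\|R_i\|_4^4\le(9q)^Dq^4\big(D\tau+D^2q^{-s}\big)\le2D\tau q^4(9q)^D=\frac{k^{-8}}{16}.$$

Thus $\mathbb E_A\langle Bu_0,H\rangle\le k^{-2}/2$. Together with the bound for large weights, this contradicts (11). □
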